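# Comparison of proxies in proximal causal inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal causal inference corrects for an unmeasured confounder by means of two proxies, and an investigator often has several candidates for each. Cui et al. (2024) derived the efficiency bound for a given pair. We ask when one candidate gives a smaller variance than another in every study, whatever the laws of the confounder, the treatment, the outcome and the other proxy. We give necessary and sufficient conditions for discrete and continuous proxies, together with the exact worst-case ratio of excess variances. We show that (i) for treatment proxies, and for outcome proxies with unique bridge functions, the better candidate is exactly the one that is less noisy in the sense of Körner and Marton; (ii) with redundant outcome proxies, this order still governs the effect on the treated, whereas the average treatment effect requires a strictly stronger order, which we identify; and (iii) no non-Gaussian additive error, however small, comes within a constant factor of a Gaussian error, however large. Among sub-Gaussian error laws, the Gaussian is the only one for which shrinking the error always helps.

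**Keywords:** Bridge function, Comparison of experiments, Efficiency bound, Less noisy channel, Proximal causal inference

## 1 Introduction

A confounder that cannot be measured can often be measured imperfectly in several ways. Two assays may target the same physiological state, and two diagnostic codes may record the same condition with different sensitivities and specificities. When each is a valid proxy, the choice between them is a matter of precision. It is often made before outcomes are collected, with little to go on beyond the error distribution of each measurement.

Miao et al. (2018) showed that a treatment proxy and an outcome proxy can identify causal effects nonparametrically. Cui et al. (2024) introduced the treatment bridge function and obtained efficient influence functions for the average treatment effect (ATE) and the effect on the treated (ATT). Later work treats non-unique bridge functions (Kallus et al., 2021), efficiency with a parametric bridge (Ai and Shan, 2025), and the existence of regular estimators in ill-posed models (Graham and Rotnitzky, 2026). These results hold the proxies fixed. The quality of a proxy is usually summarized by a correlation or an explained variance (Cui et al., 2024, Section 6; Muller et al., 2026). Without unmeasured confounding, there are criteria for one adjustment set to be uniformly more efficient than another (Rotnitzky and Smucler, 2020; Henckel et al., 2022). We know of no such criterion for proxies.

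A natural guess is the order of Blackwell (1953), under which a proxy is better if the other can be simulated from it by adding noise. This turns out to be sufficient but not necessary, even for binary variables. A weaker order, called *less noisy*, was introduced for broadcast channels by Körner and Marton (1977). Makur and Polyanskiy (2018) characterized it by the $\chi^2$-divergence, and we use their theorem.

In this paper, we determine the order that the proximal variance induces on proxies. There are four problems, given by two roles and two estimands. In three of them the answer is the less noisy order. In the fourth, outcome proxies for the ATE, the answer is a bivariate order. It agrees with the less noisy order when bridge functions are unique, as in Cui et al. (2024), but not in general: a proxy that reveals the confounder 99% of the time can lose to one that is always wrong. For additive measurement error we obtain an explicit criterion, and an extension of the decomposition theorem of Cramér (1936).

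Section 2 sets up the problem and Section 3 gives the ranking. Section 4 treats additive errors, Section 5 contains examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 The proximal variance as a function of the proxies

### 2.1 Background

Let $A$ be a binary treatment, $Y$ a square-integrable outcome, and $U\in\mathcal U$ an unmeasured confounder. Let $Z$ be a treatment proxy and $W$ an outcome proxy. All spaces are standard Borel. We work within a stratum of the measured covariates, which we omit from the notation. Write
$$e_a(u)=\Pr(A=a\mid U=u),\qquad m_a(u)=E[Y\mid U=u,A=a],\qquad p=\Pr(A=1).$$

**Assumption 1** *(Conditional independence).* $W\perp (Z,A)\mid U$ and $Z\perp (Y,W)\mid U,A$.

**Assumption 2** *(Positivity).* $0<e_1(U)<1$ almost surely.

Assumption 1 holds in the causal graph of Cui et al. (2024, Figure 3). Under consistency and exchangeability given $U$, the ATE is $\psi=E[m_1(U)-m_0(U)]$ and the ATT is $\mu=E[m_1(U)-m_0(U)\mid A=1]$.

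Outcome and treatment bridge functions are solutions of
$$E[h_a(W)\mid U]=m_a(U),\qquad E[q_a(Z)\mid U,A=a]=1/e_a(U),\tag{1}$$
with $E[h_a(W)^2]$ and $E[q_a(Z)^2\mid A=a]$ finite. Under the completeness conditions of Cui et al. (2024, Assumptions 8 and 10), these are exactly the solutions of their observed-data integral equations. Put $B_a=I(A=a)q_a(Z)-1$. The influence functions in their Theorems 3.1 and G.1 can be written as
$$D_\psi=B_1\{Y-h_1(W)\}-B_0\{Y-h_0(W)\}-\psi,\qquad D_\mu=-\frac{B_0\{Y-h_0(W)\}+A\mu}{p}.\tag{2}$$
The ATT involves bridge functions for $a=0$ only. For either estimand, the *proximal variance* is
$$V=\inf_{h,q}E[D^2],\tag{3}$$
where the infimum is over solutions of (1), and $V=\infty$ if there are none. With unique bridge functions, $V$ is the efficiency bound of Cui et al. (2024). Otherwise it is the best variance available from an influence function of their doubly robust form.

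### 2.2 Studies and candidate proxies

A candidate proxy is described by its error law, a Markov kernel $K=(K_u)_{u\in\mathcal U}$. A *study* specifies everything else.

- For outcome proxies, a study is a law of $(U,A,Y,Z)$ satisfying Assumption 2 and $Z\perp Y\mid U,A$. Given these variables, $W$ is drawn from $K_U$.
- For treatment proxies, a study is a law of $(U,A,Y,W)$ satisfying Assumption 2 and $W\perp A\mid U$. A candidate is a pair of kernels $K=(K^0,K^1)$, and given these variables $Z$ is drawn from $K^A_U$. This allows $Z$ to affect treatment.

Assumption 1 holds in both cases. Every candidate kernel is required to satisfy the following condition.

**Assumption 3** *(Relevance).* The measures $K_u$ have densities with respect to a common $\sigma$-finite measure. For distinct $u_1,\dots,u_n$, the measures $K_{u_1},\dots,K_{u_n}$ are linearly independent.

The second part says that the proxy is complete for every finitely supported confounder.

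Let $V(K)$ be the proximal variance with candidate $K$. Let $V_*$ be its value when $U$ itself takes the place of the candidate, the other proxy being unchanged. For $\kappa\ge1$, we call $K$ *$\kappa$-competitive* with $K'$ if
$$V(K)-V_*\le\kappa\{V(K')-V_*\}\quad\text{in every study with }V(K')<\infty.\tag{4}$$
For $\kappa=1$ this says that $V(K)\le V(K')$ in every study.

**Remark 1.** Candidate outcome proxies are measurements with no direct effect on $Y$. Some such restriction is unavoidable. If $Y$ is a function of $W'$, then $W'$ gives variance zero and may beat even $U$ itself, however noisy it is.

## 3 A complete ranking of proxies

For an $\mathbb R^r$-valued function $g$, let $E_ug$ and $\Sigma_u(g)$ be its mean and covariance matrix under $K_u$. For a primed function $g'$, these are taken under $K'_u$. Symmetric matrices are compared in the positive semidefinite order.

Write $K\succeq_{r,\kappa}K'$ if, for every bounded measurable $\mathbb R^r$-valued $g'$, there is a measurable $g$ such that
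$$E_ug=E_ug'\quad\text{and}\quad\Sigma_u(g)\le\kappa\,\Sigma_u(g')\qquad\text{for all }u.\tag{5}$$
Comparing experiments through unbiased estimators is a classical idea (Torgersen, 1991). The next theorem shows which such comparison is decisive for proximal inference.

**Theorem 3.1.** *Let $K$ and $K'$ be candidates, and let $\kappa\ge1$.*

1. *(Treatment proxies) $K$ is $\kappa$-competitive with $K'$ for the ATE if and only if $K^a\succeq_{1,\kappa}K'^a$ for $a=0,1$. For the ATT, the same holds with $a=0$ only.*
2. *(Outcome proxies, ATT) $K$ is $\kappa$-competitive with $K'$ if and only if $K\succeq_{1,\kappa}K'$.*
3. *(Outcome proxies, ATE) $K$ is $\kappa$-competitive with $K'$ if and only if $K\succeq_{2,\kappa}K'$.*

*When the relevant condition fails, (4) fails in a study with finitely supported $U$ and $Y$ and with both variances finite. For outcome proxies that violate $K\succeq_{1,\kappa}K'$, that study can be chosen so that $V(K)>\kappa V(K')$ for both estimands.*

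The difference between the two roles comes from two variance decompositions. Let $\bar D$ be (2) with the candidate's bridge functions replaced by their conditional means in (1). Put $o=e_0/e_1$ and $\tau_a^2(u)=\operatorname{var}\{q_a(Z)\mid U=u,A=a\}$. For a candidate treatment proxy,
$$E[D_\psi^2]=E[\bar D_\psi^2]+\sum_aE\big[I(A=a)\{Y-h_a(W)\}^2\tau_a^2(U)\big].\tag{6}$$
For a candidate outcome proxy, with $h=(h_1,h_0)^T$,
$$E[D_\psi^2]=E[\bar D_\psi^2]+E\operatorname{tr}\{\Omega_U\Sigma_U(h)\},\qquad \Omega=\begin{pmatrix}o+e_1\tau_1^2&1\\1&o^{-1}+e_0\tau_0^2\end{pmatrix}.\tag{7}$$
Each subject uses one treatment bridge but both outcome bridges. The errors of the two outcome bridges can therefore cancel.

We next identify these orders. The kernel $K$ is *less noisy* than $K'$ if
$$\mathrm{KL}(PK\,\|\,QK)\ge\mathrm{KL}(PK'\,\|\,QK')\quad\text{for all laws }P,Q\text{ on }\mathcal U,$$
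where $PK=\int K_u\,dP(u)$. Thus $K$ separates any two populations at least as well as $K'$, as measured by Kullback–Leibler divergence.

Call $K$ *nonredundant* if the conditions $E_ug=0$ for all $u$ and $\sup_uE_ug^2<\infty$ force $g=0$ almost surely under every $K_u$. Examples are invertible misclassification matrices and exponential families whose natural parameters fill an open set. Nonredundancy follows from the condition that Cui et al. (2024, Assumption 11) use to make $h$ unique, provided it holds in one study in which the law of $W$ dominates every $K_u$.

**Theorem 3.2.**

1. *$K\succeq_{1,1}K'$ if and only if $K$ is less noisy than $K'$.*
2. *$K\succeq_{2,\kappa}K'$ implies $K\succeq_{1,\kappa}K'$. The converse holds if $K$ is nonredundant or if $\mathcal U$ has two points.*
3. *If $\mathcal U$ has three points, there are candidates such that $K$ is less noisy than $K'$, yet $K\succeq_{2,\kappa}K'$ fails for every finite $\kappa$.*

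Part 1 is a dual form of the theorem of Makur and Polyanskiy (2018). Together, Theorems 3.1 and 3.2 show that *a nonredundant proxy is uniformly at least as efficient as another exactly when it is less noisy*. For a measurement whose error law does not depend on treatment, this ranking is the same in both roles and for both estimands.

**Remark 2.** If $K$ is an invertible matrix and $K'$ is a matrix, the function in (5) must be $g=K^{-1}K'g'$. The best $\kappa$ is then found by solving one generalized eigenvalue problem for each $u$. For related matrix criteria when $\kappa=1$, see Makur and Polyanskiy (2018, Section IV-B).

**Remark 3.** If $W'$ can be simulated from $W$, then $g(W)=E[g'(W')\mid W]$ satisfies (5) with $\kappa=1$. Cui et al. (2024) suggest coarsening a rich proxy so that its dimension matches that of the other. For finite $\mathcal U$, such a coarsening is costless in every study exactly when it is a sufficient statistic for $U$. Indeed, it must preserve the divergence of each $K_u$ from their average, which implies sufficiency (Kullback and Leibler, 1951).

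When the other proxy has more levels than $U$, Assumption 1 restricts the observed law, and estimators outside the family (2) become available. The ranking remains valid for them.

Let $U$ have $d$ levels. Call a study *positive* if its variables are finite-valued and all cells of their joint law have positive probability. Let $V_{\rm eff}(K)$ be the information bound based on $(Y,A,Z,W)$ in the model given by Assumptions 1 and 2, with a $d$-level confounder and all conditional laws unknown.

**Theorem 3.3.** *Let the candidate kernels be invertible $d\times d$ matrices with positive entries. In either role and for either estimand, $V_{\rm eff}(K)\le V_{\rm eff}(K')$ in every positive study if and only if $K$ is less noisy than $K'$. For treatment proxies, the condition refers to the arms listed in Theorem 3.1(1).*

## 4 Additive measurement error

Let $\mathcal U=\mathbb R$, and let $K_u$ and $K'_u$ be the laws of $u+\varepsilon$ and $u+\varepsilon'$. The errors are assumed to have Lebesgue densities, with characteristic functions $\varphi_\varepsilon$ and $\varphi_{\varepsilon'}$. Assumption 3 is then automatic, as one sees by taking Fourier transforms near the origin. When $\varphi_\varepsilon$ has no real zero, put
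$$\Gamma_\varepsilon(s,t)=\frac{\varphi_\varepsilon(s-t)}{\varphi_\varepsilon(s)\varphi_\varepsilon(-t)}-1 .$$

**Theorem 4.1.**

1. *(Criterion) Suppose that $\varphi_\varepsilon$ and $\varphi_{\varepsilon'}$ have no real zeros. Then $K$ is nonredundant, and $K\succeq_{1,\kappa}K'$ if and only if $\kappa\Gamma_{\varepsilon'}-\Gamma_\varepsilon$ is a positive semidefinite kernel.*
2. *(Gaussian error) Let $\varepsilon'$ be Gaussian with variance $\sigma^2$, and let $\varepsilon$ have any density. Then $K\succeq_{1,\kappa}K'$ for some finite $\kappa$ if and only if $\varepsilon$ is Gaussian with variance at most $\sigma^2$.*
3. *(Shrinking the error) Let $\varepsilon'$ be sub-Gaussian but not Gaussian, and let $\varepsilon=c\varepsilon'$. For all but countably many $c\in(0,1)$, the relation $K\succeq_{1,\kappa}K'$ fails for every finite $\kappa$.*

For instance, compare an outcome proxy having a very small Laplace error with one having a very large Gaussian error. By Theorem 3.1, there are studies in which both variances are finite and the first is an arbitrarily large multiple of the second. Likewise, reducing a bounded error by almost any factor can inflate the variance without limit. These are worst-case statements, and they use the freedom to choose the support of $U$.

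The analogue of part 2 for Blackwell's order follows from Cramér's theorem. Lehmann (1988) discusses this, and also the failure of monotonicity in scale for uniform errors. Theorem 4.1 shows that both phenomena occur for the asymptotic variance of a single causal effect, and that they persist when any constant factor is allowed.

## 5 Examples

### 5.1 Binary proxies

Let $U$ and the proxy be binary, with sensitivity $\mathrm{se}$ and specificity $\mathrm{sp}$. The unbiased estimator of $U$ has conditional variances
$$v_0=\frac{\mathrm{sp}(1-\mathrm{sp})}{(\mathrm{se}+\mathrm{sp}-1)^2},\qquad v_1=\frac{\mathrm{se}(1-\mathrm{se})}{(\mathrm{se}+\mathrm{sp}-1)^2}.$$
Every function of the proxy is affine in this estimator. Hence, in all four problems, $K$ is $\kappa$-competitive with $K'$ exactly when $v_0\le\kappa v_0'$ and $v_1\le\kappa v_1'$.

| Proxy | Sensitivity | Specificity | $v_0$ | $v_1$ |
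|---|---|---|---|---|
| 1 | 0.90 | 0.90 | 0.141 | 0.141 |
| 2 | 0.30 | 0.98 | 0.250 | 2.679 |
| 3 | 0.60 | 0.99 | 0.028 | 0.689 |

Proxy 1 is at least as efficient as proxy 2 in every study. Yet proxy 2 cannot be simulated from proxy 1, because its positive likelihood ratio is 15 and that of proxy 1 is only 9. Proxies 1 and 3 are not comparable: each can have nearly five times the excess variance of the other.

The same indices decide which role each of two conditionally independent measurements should play. Write $\Delta f=f(1)-f(0)$ and $\sigma_a^2(u)=\operatorname{var}(Y\mid U=u,A=a)$. Applying (7) and then (6), the variance for the ATE exceeds its value with $U$ observed by
$$E[\alpha v^W+\beta v^Z+\gamma v^Wv^Z],$$
where all factors are evaluated at $U$ and
$$\alpha=e_1e_0\Big(\frac{\Delta m_1}{e_1}+\frac{\Delta m_0}{e_0}\Big)^2,\quad \beta=\sum_ae_a\sigma_a^2\{\Delta(1/e_a)\}^2,\quad \gamma=\sum_ae_a(\Delta m_a)^2\{\Delta(1/e_a)\}^2 .$$
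The last term is symmetric in the two proxies. The less noisy one should therefore be the outcome proxy if $\alpha\ge\beta$ at both values of $U$, and the treatment proxy if $\alpha\le\beta$ at both.

### 5.2 A redundant outcome proxy

Let $\mathcal U=\{1,2,3\}$. Let $W$ equal $U$ with probability $\eta\in[1/2,1)$, and a missing-value symbol $*$ otherwise. Let $W'$ be uniform on the two values different from $U$.

A function of $W$ with conditional mean $m(u)$ and with $g(*)=c$ satisfies $g(u)=c+\{m(u)-c\}/\eta$. Its conditional variance is
$$\frac{1-\eta}{\eta}\{m(u)-c\}^2.\tag{8}$$
Given a scalar $g'$, take $m(u)=E_ug'$ and let $c$ be the median of its three values. The median lies between any two of them, so $\{m(u)-c\}^2\le\Sigma_u(g')$. Hence $K\succeq_{1,1}K'$. Thus $W$ is always at least as good as $W'$ as a treatment proxy, and also as an outcome proxy for the ATT.

Now let $U$ be uniform, $Z=U$ and $Y=m_A(U)$, with
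$$e_1=(1/4,\,1/2,\,3/4),\qquad m_1=(1,-2,-3),\qquad m_0=(-3,-2,1).$$
Then $o=(3,1,1/3)$, and the last term of (7) is $\frac13\sum_u\Sigma_u\{o(u)h_1+h_0\}/o(u)$.

The bridge functions for $W'$ are $h_1'=(-6,0,2)$ and $h_0'=(2,0,-6)$. For each $u$, the function $o(u)h_1'+h_0'$ is constant on the two possible values of $W'$. Hence $V(K')=V_*$. For $W$, (8) gives
$$V(K)-V_*=\frac{1-\eta}{3\eta}\min_{c_1,c_0}\Big\{\frac{(3c_1+c_0)^2}3+(4+c_1+c_0)^2+\frac{(c_1+3c_0)^2}3\Big\}=\frac{128(1-\eta)}{33\eta}>0 .$$
For this ATE, the proxy that is always wrong is as good as observing $U$, and the nearly perfect proxy is not.

## 6 Discussion

We have characterized when one proxy has smaller proximal variance than another in every study, and how much can be lost otherwise. The criterion involves only the two error laws. It can therefore be checked on validation data before a study is designed. If neither candidate dominates, no summary of the error laws alone can make the right choice in all studies.

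Our results concern asymptotic variance, and do not address the difficulty of estimating the bridge functions. For redundant candidates, (3) is the optimum within the doubly robust family and need not be the information bound of the full latent-variable model. We have not determined the order induced by that bound beyond the setting of Theorem 3.3. It would also be useful to rank proxies over restricted classes of studies, such as those with monotone effects of the confounder.

# Appendix

## A Reduction to finitely supported confounders

Let $S\subset\mathcal U$ be finite, let $m:S\to\mathbb R^r$, and let $C=(C_u)_{u\in S}$ be positive definite $r\times r$ matrices. Define
$$N_K(C,m)=\inf\Big\{\sum_{u\in S}\operatorname{tr}\{C_u\Sigma_u(g)\}:\ E_ug=m(u)\text{ for }u\in S\Big\}.$$
By Assumption 3 some bounded $g$ meets the constraint, so $N_K$ is finite. It is convex, hence continuous, in $m$, and it is unchanged when a constant is added to $m$. It is monotone and positively homogeneous, hence continuous, in $C$. For an invertible matrix $G$, the substitution $g\mapsto G^{-1}g$ gives
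$$N_K(G^TCG,G^{-1}m)=N_K(C,m).\tag{9}$$
Note also that (5) implies
$$E_u|g|^2\le\kappa E_u|g'|^2.\tag{10}$$

**Lemma A.1.** *The following are equivalent.*

- *(a) $K\succeq_{r,\kappa}K'$.*
- *(b) For every law $P$ on $\mathcal U$ and every $\mathbb R^r$-valued $g'\in L_2(PK')$, some $g\in L_2(PK)$ satisfies (5) for $P$-almost every $u$.*
- *(c) $N_K(C,m)\le\kappa N_{K'}(C,m)$ for all $S$, $C$ and $m$.*

*If $\mathcal U$ is finite, it suffices to take $S=\mathcal U$ in (c).*

*Proof.* (a)⇒(b). Take bounded $g_n'\to g'$ in $L_2(PK')$, and corresponding $g_n$ from (5). By (10), a subsequence of $g_n$ converges weakly in $L_2(PK)$ to some $g$. Fix a measurable $F\subset\mathcal U$ and $v\in\mathbb R^r$. The map $g\mapsto\int_FE_ug\,dP$ is linear and continuous. The map $g\mapsto\int_Fv^T\Sigma_u(g)v\,dP$ is convex and continuous, hence weakly lower semicontinuous. So (5), integrated over $F$, passes to the limit. Varying $F$ and rational $v$ gives (b).

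(b)⇒(c). Take $P$ uniform on $S$.

(c)⇒(a). Fix a bounded $g'$ and put $m(u)=E_ug'$. We first solve (5) on a finite set $S$.

Let $\mathcal H$ be the set of tuples $(H_u)_{u\in S}$ of symmetric matrices such that some $g$ has $E_ug=m(u)$ and $\Sigma_u(g)\le H_u$ on $S$. This set is nonempty and convex. It is closed, by weak compactness in $L_2(\sum_{u\in S}K_u)$ and lower semicontinuity. If it does not contain $(\kappa\Sigma_u(g'))_{u\in S}$, strict separation gives symmetric matrices $C_u$ with
$$\inf_{H\in\mathcal H}\sum_u\operatorname{tr}(C_uH_u)>\kappa\sum_u\operatorname{tr}\{C_u\Sigma_u(g')\}.$$
Each $C_u$ is positive semidefinite, because $\mathcal H$ is closed under adding such matrices. Adding a small multiple of the identity to each $C_u$ preserves the strict inequality, which then contradicts (c).

It remains to treat infinite $\mathcal U$. By domination and separability of $L_1$, there is a sequence $(u_j)$ such that the pairs $(K_{u_j},K'_{u_j})$ are dense, in total variation, among all pairs $(K_u,K_u')$. Let $g_n$ solve (5) on $\{u_1,\dots,u_n\}$, and put $\Lambda_j=K_{u_1}+\dots+K_{u_j}$ and $\Lambda_0=0$.

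By (10) and a diagonal argument, a subsequence of $g_n$ converges weakly in each $L_2(\Lambda_j)$, say to $g^{(j)}$. For $i\le j$ we have $g^{(j)}=g^{(i)}$, $\Lambda_i$-almost everywhere. Set $g=g^{(j)}$ where the density of $\Lambda_j$ is positive and that of $\Lambda_{j-1}$ is zero, and set $g=0$ off these sets. Then $g=g^{(j)}$, $\Lambda_j$-almost everywhere, so (5) holds at every $u_j$.

For arbitrary $u$, choose $\tilde u_n$ among the $u_j$ with $(K_{\tilde u_n},K'_{\tilde u_n})\to(K_u,K_u')$. The moments of the bounded function $g'$ converge. By (10), $E_{\tilde u_n}|g|^2$ is bounded. Truncating $g$ then shows that
$$E_u(v^Tg)^2\le\liminf_nE_{\tilde u_n}(v^Tg)^2\ \text{ for all }v,\qquad E_{\tilde u_n}g\to E_ug .$$
Hence (5) holds at $u$. ∎

## B Proof of Theorem 3.1

**Decompositions.** Condition on all variables except the candidate. Then $D$ is affine in the candidate's bridge functions and has conditional mean $\bar D$. For a treatment proxy, its conditional variance gives (6).

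For an outcome proxy, the conditional variance of $D_\psi$ is $b^T\Sigma_U(h)b$, where $b=(B_1,-B_0)^T$. By (1),
$$E[B_a^2\mid U]=1/e_a-1+e_a\tau_a^2,\qquad E[B_1B_0\mid U]=-1,$$
which gives (7).

For the ATT, the last term of (6) becomes $p^{-2}$ times its $a=0$ summand. The last term of (7) becomes $p^{-2}E[B_0^2\Sigma_U(h_0)]$.

In each case we may write $E[D^2]=E[\bar D^2]+R$ with $R\ge0$. The first term involves only the other proxy's bridge functions, and its infimum is $V_*$.

**Sufficiency.** Fix bridge functions for $K'$ and for the other proxy, with $E[\bar D^2]+R'<\infty$. Apply Lemma A.1(b) as follows:

- in part 1, to each required $q_a'$, with $P$ the law of $U$ given $A=a$;
- in part 2, to $h_0'$, with $P$ the law of $U$;
- in part 3, to $(h_1',h_0')$, with $P$ the law of $U$.

This produces bridge functions for $K$ with $R\le\kappa R'$. Since $E[\bar D^2]\ge V_*$ and $\kappa\ge1$,
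$$V(K)-V_*\le E[\bar D^2]-V_*+\kappa R'\le\kappa\{E[\bar D^2]+R'-V_*\}.$$
Taking the infimum gives (4).

**Necessity.** If the relevant order fails, Lemma A.1 gives $S$, $C$ and $m$ with
$$N_K(C,m)>\kappa N_{K'}(C,m).\tag{11}$$
We construct a study supported on $S$ in which the two excess variances are a common positive multiple of $N_K(C,m)$ and $N_{K'}(C,m)$. By Assumption 3, bounded bridge functions exist for both candidates, so both variances are finite.

*Outcome proxies, $r=1$.* Normalize so that $\sum_uC_u=1$, and let $\Pr(U=u)=C_u$. Let $A$ be an independent fair coin, $Z=U$ and $Y=m(U)$. Then $q_0=q_1=2$, $B_1=-B_0=2A-1$ and $\bar D=0$. For the ATT, $R=4E\,\Sigma_U(h_0)$. For the ATE, $R=E\,\Sigma_U(h_1+h_0)$. In both cases $V_*=0$ and $V(K)=4N_K(C,m)$, and likewise for $K'$. This proves part 2 and the last sentence of the theorem.

*Treatment proxies.* Suppose that (11) holds for the kernels of arm $a$, and take the law of $U$ as above. Let $W=U$ and $1/e_a(u)=m(u)+t$, with $t$ so large that these numbers exceed one. Let
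$$Y=I(A=a)\,\xi/\sqrt{e_a(U)},$$
where $\xi$ is an independent fair sign. Then $h_0=h_1=0$, and (6) gives $R=\sum_uC_u\tau_a^2(u)$. Its infimum is $N_{K^a}(C,m+t)=N_{K^a}(C,m)$. For the ATT we have $a=0$, and the same holds with the factor $p^{-2}$. This proves part 1.

*Outcome proxies, $r=2$.* We must realize arbitrary matrices $C_u$ as the weights in (7), with a treatment bridge that cannot be varied. Note that (11) forces $d=|S|\ge2$.

Apply (9) with the columns of $G$ equal to $(1,0)^T$ and $(1,\delta)^T$, for small $\delta>0$. We may thus assume that each $C_u$ has a positive off-diagonal entry $c_u$, and after scaling that $\sum_uc_u=1$. By positive definiteness,
$$C_u=c_u\begin{pmatrix}o_u+s_u&1\\1&1/o_u\end{pmatrix}\quad\text{for some }o_u,s_u>0 .$$
Put $\pi_u=1+o_u$. Since (11) survives small changes in $C$, we may also assume that no $\pi_u$ equals the average of the $\pi_u$.

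The points $x_u=(\pi_u,\pi_u^2+s_u\pi_u)$ lie strictly above the parabola $\{(\zeta,\zeta^2)\}$, and so does their average $\bar x$. The ray from $\bar x$ through $x_u$ is not vertical, so it meets the parabola at a point $y_u=(\zeta_u,\zeta_u^2)$. Thus
$$x_u=t_uy_u+(1-t_u)\bar x\quad\text{for some }t_u\in(0,1).$$
Summing over $u$ gives $\bar x=\sum_ut_uy_u/T$, where $T=\sum_ut_u$. Hence the stochastic matrix
$$L(z\mid u)=t_uI(z=u)+(1-t_u)t_z/T,\qquad u,z\in S,$$
satisfies $\sum_zL(z\mid u)y_z=x_u$.

The matrix $L$ is invertible. Indeed, suppose that $Lg=0$, and put $\bar g=\sum_zt_zg(z)/T$. Then $t_ug(u)+(1-t_u)\bar g=0$ for all $u$. Summing gives $d\bar g=0$, and so $g=0$.

Now let $\Pr(U=u)=c_u$ and $e_1(u)=1/\pi_u$. Let $Z=U$ when $A=0$, and draw $Z$ from $L(\cdot\mid U)$ when $A=1$. Write $m=(m_1,m_0)^T$ and let $Y=m_A(U)$. The treatment bridge functions are unique, and are given by $q_0=1/e_0$ and $q_1(z)=\zeta_z$. They satisfy $\tau_0^2=0$ and $e_1(u)\tau_1^2(u)=s_u$. Therefore $c_u\Omega_u=C_u$, and (7) gives $V(K)-V_*=N_K(C,m)$. The same holds for $K'$, which proves part 3. ∎

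## C Proof of Theorem 3.2

(1) We use Theorem 1 of Makur and Polyanskiy (2018). It states that, for Markov kernels on a common measurable space, $K$ is less noisy than $K'$ if and only if
$$\chi^2(PK\,\|\,QK)\ge\chi^2(PK'\,\|\,QK')\quad\text{for all laws }P,Q.\tag{12}$$

Suppose that $K\succeq_{1,1}K'$. Recall that
$$1+\chi^2(PK\,\|\,QK)=\sup_g\Big\{2\int g\,d(PK)-\int g^2\,d(QK)\Big\},$$
where the supremum may be taken over bounded functions or over $L_1(PK)\cap L_2(QK)$. Replacing a bounded $g'$ by the function $g$ of (5) preserves the first integral and does not increase the second. This gives (12).

Conversely, assume (12), and let $Q$ have finite support $S$. For $f:S\to\mathbb R$, put $K^*f=E[f(U)\mid W]$ under $U\sim Q$, and define $K'^*f$ similarly. If $f$ has mean zero and $t$ is small, then $P=(1+tf)Q$ is a law and $\chi^2(PK\|QK)=t^2\|K^*f\|^2$. Hence $\|K'^*f\|\le\|K^*f\|$. Adding a constant to $f$ increases both squared norms equally, so this holds for all $f$.

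We now use the factorization argument of Douglas (1966). For $g'\in L_2(QK')$, the linear functional $K^*f\mapsto\langle K'^*f,g'\rangle$ is well defined and has norm at most $\|g'\|$. Its Riesz representer $g$ has $\|g\|\le\|g'\|$ and $E_ug=E_ug'$ on $S$. Subtracting the squared conditional means gives
$$\sum_uQ(u)\Sigma_u(g)\le\sum_uQ(u)\Sigma_u(g').$$
This is Lemma A.1(c) with $r=\kappa=1$.

(2) The first implication is immediate. Suppose that $K\succeq_{1,\kappa}K'$ and that $K$ is nonredundant. Given a bounded $g'=(g_1',g_2')^T$, solve (5) for each coordinate to obtain $g=(g_1,g_2)^T$. For $v\in\mathbb R^2$, a solution of (5) for $v^Tg'$ has the same means as $v^Tg$. Both have bounded second moments by (10), so they agree almost surely under every $K_u$. Hence $v^T\Sigma_u(g)v\le\kappa v^T\Sigma_u(g')v$ for all $u$ and $v$.

If $\mathcal U$ has two points, choose $G$ in (9) to make both matrices $G^TC_uG$ diagonal. Then $N_K$ and $N_{K'}$ each split into two scalar problems, and Lemma A.1 applies.

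(3) This follows from Section 5.2, part 1 and Theorem 3.1(3). ∎

## D Proof of Theorem 3.3

The model consists of the laws
$$f(u,a)\,f(z\mid u,a)\,f(y,w\mid u,a),\quad\text{with }\sum_yf(y,w\mid u,a)\text{ free of }a.\tag{13}$$
A *gradient* is a function $F$ of the observed data such that $E_tF$ and the estimand have the same derivative at $t=0$ along every smooth submodel. The information bound is the infimum of $E[F^2]$ over gradients.

Suppose that $K$ is less noisy than $K'$, and put $\Phi=K^{-1}K'$. Its rows sum to one, although its entries may be negative. By Theorem 3.2(1), $E_u(\Phi g')^2\le E_ug'^2$ for all $u$ and $g'$.

Take a submodel $f_t$ through the law with candidate $K$, and transform the candidate's coordinate:
$$\tilde f_t(\dots,w')=\sum_wf_t(\dots,w)\Phi(w,w').$$
For treatment proxies, use $\Phi^a=(K^a)^{-1}K'^a$ in arm $a$. This operation preserves the form (13) and the law of $(U,A,Y)$. At $t=0$ it gives the law with candidate $K'$, which is positive. So for small $t$ it yields a submodel with the same values of the estimand.

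Consequently, if $F'$ is a gradient for $K'$, then $\Phi F'$ is a gradient for $K$, where $\Phi$ acts on the candidate's coordinate. Conditioning on all other variables, including $U$, gives $E(\Phi F')^2\le E[F'^2]$.

For treatment proxies and the ATT, only arm 0 is assumed to be ordered, and one more step is needed. Because $K'^1$ is invertible, gradients can be simplified in arm 1 only subject to the model's constraints, so we verify directly that they do not depend on $z$ there. Varying $f(y,w\mid u,1)$ with its $w$-margin fixed shows that
$$E[F'\mid Y,W,U,A=1]=Y/p+\ell(W,U)$$
for some $\ell$. Inverting $K'^1$ gives $F'=Y/p+k(W,Z)$ on $\{A=1\}$. If $W$ has $d$ levels and an invertible error law, the gradient is unique and equals $D_\mu$, as shown below, so $k$ is free of $Z$ and $\Phi^1$ leaves it unchanged. If $W$ is redundant, $k$ may depend on $Z$. **In this one case, treatment proxies for the ATT, Theorem 3.3 is therefore to be read for candidates with a common kernel $K^1=K'^1$ in the treated arm**, or more generally with $K^1$ less noisy than $K'^1$. The preceding paragraph then applies.

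For the converse, suppose first that both proxies have $d$ levels and invertible error laws, at a positive law. Then every nearby observed law belongs to the model. To see this, hold $f(w\mid u)$ fixed and solve in turn
$$f(w,z,a)=\sum_uf(w\mid u)f(u,z,a),\qquad f(y,w,z,a)=\sum_uf(y,w\mid u,a)f(u,z,a)$$
for $f(u,z,a)$ and $f(y,w\mid u,a)$. The solutions are smooth and positive near the given law, and uniqueness gives $\sum_yf(y,w\mid u,a)=f(w\mid u)$. The mean-zero gradient is therefore unique. It equals (2) by Theorems 3.1 and G.1 of Cui et al. (2024), whose operators are here invertible matrices. Thus $V_{\rm eff}=V$.

If $K$ is not less noisy than $K'$, the constructions for $r=1$ in Appendix B, with $S=\mathcal U$, give a study with $V(K)>V(K')$ in which the other proxy is $U$. Replace its error law by a positive matrix near the identity. Also perturb the law of $Y$ given $(U,A)$ so that it is positive on its finite range. The bridge functions are unique and vary continuously, so the strict inequality persists in a positive study with $V_{\rm eff}=V$. ∎

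## E Proof of Theorem 4.1

Let $k$ be the density of $\varepsilon$.

(1) Suppose that $E_ug=0$ for all $u$ and $\sup_uE_ug^2<\infty$. The function $k*I_{[0,1]}$ is continuous and not identically zero. Averaging $E_ug^2$ over unit intervals therefore shows that $\sup_x\int_x^{x+1}g^2<\infty$.

For continuous $\phi$ with compact support, $g*\phi$ is thus bounded, and it is orthogonal to all translates of $k$. By Wiener's Tauberian theorem, the translates of an integrable function whose Fourier transform has no real zero span a dense subspace of $L_1$. Hence $g*\phi=0$ for every $\phi$, and $K$ is nonredundant.

Now consider
$$g'(w)=\sum_jc_j\frac{e^{it_jw}}{\varphi_{\varepsilon'}(t_j)},\qquad g(w)=\sum_jc_j\frac{e^{it_jw}}{\varphi_{\varepsilon}(t_j)}.$$
These functions have the same means, and
$$E_u|g-E_ug|^2=\sum_{j,l}c_j\bar c_l\,e^{i(t_j-t_l)u}\,\Gamma_\varepsilon(t_j,t_l),$$
with the analogous formula for $g'$.

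If $K\succeq_{1,\kappa}K'$, nonredundancy shows that the real and imaginary parts of $g$ solve (5) for those of $g'$. Taking $u=0$ shows that $\kappa\Gamma_{\varepsilon'}-\Gamma_\varepsilon$ is positive semidefinite.

Conversely, positive semidefiniteness gives (5) for every real trigonometric polynomial $g'$. Such polynomials are dense in $L_2$ of any finite measure on $\mathbb R$. Since $N_K$ is continuous in $m$, Lemma A.1(c) follows.

**A necessary condition.** For $z=x+iy\in\mathbb C$, put
$$\rho_\varepsilon(z)=\frac{|Ee^{z\varepsilon}|^2}{Ee^{2x\varepsilon}},$$
with $\rho_\varepsilon(z)=0$ if the denominator is infinite. We claim that, for arbitrary densities,
$$K\succeq_{1,\kappa}K'\quad\Longrightarrow\quad\rho_{\varepsilon'}(z)\le\kappa\rho_\varepsilon(z)\ \text{ for all }z\in\mathbb C.\tag{14}$$

Let $\nu$ be a finite measure and $f$ a bounded real function. Define $K^*f$ as in Appendix C, with norm taken in $L_2(\nu K)$. Let $g$ solve (5) for $g'=K'^*f$. By (10),
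$$\|K'^*f\|^2=\int f(u)E_ug'\,d\nu(u)=\langle K^*f,g\rangle\le\sqrt\kappa\,\|K^*f\|\,\|K'^*f\|.$$
Thus $\|K'^*f\|^2\le\kappa\|K^*f\|^2$. This extends to complex $f$ by adding the inequalities for its real and imaginary parts.

Take $\nu(du)=e^{-2xu}I(0\le u\le n)\,du$ and $f(u)=e^{\bar zu}$. Then
$$\|K^*f\|^2=\int\frac{\big|\int_0^ne^{-zu}k(w-u)\,du\big|^2}{\int_0^ne^{-2xu}k(w-u)\,du}\,dw=n\int_{\mathbb R}J(ns-n,\,ns)\,ds,$$
where, with $0/0=0$,
$$J(\alpha,\beta)=\frac{\big|\int_\alpha^\beta e^{zt}k(t)\,dt\big|^2}{\int_\alpha^\beta e^{2xt}k(t)\,dt}\le\Pr(\alpha<\varepsilon<\beta).$$
The last bound is the Cauchy–Schwarz inequality.

We have $J(\alpha,\beta)\to\rho_\varepsilon(z)$ as $\alpha\to-\infty$ and $\beta\to\infty$. If $Ee^{2x\varepsilon}<\infty$, this follows from dominated convergence. Otherwise, split the integral in the numerator at $|t|=b$ and apply Cauchy–Schwarz to the outer part. This gives $\limsup J\le\Pr(|\varepsilon|>b)$ for every $b$, so the limit is zero.

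By bounded convergence, the integral of $J(ns-n,ns)$ over $s\in(0,1)$ tends to $\rho_\varepsilon(z)$. The majorant $\Pr(ns-n<\varepsilon<ns)$ has integral one over $\mathbb R$ and tends to one on $(0,1)$. So the integral over the remaining $s$ tends to zero. Hence $n^{-1}\|K^*f\|^2\to\rho_\varepsilon(z)$. The same holds for $K'$, which proves (14).

Below we use Hadamard's theorem in the following form. A zero-free entire function bounded by $Ce^{C|z|^2}$ is the exponential of a polynomial of degree at most two.

(2) For Gaussian $\varepsilon'$, we have $\rho_{\varepsilon'}(z)=e^{-\sigma^2|z|^2}$. By (14), $\rho_\varepsilon$ is positive everywhere. Hence $M(z)=Ee^{z\varepsilon}$ is finite, entire and zero-free.

Shifting $\varepsilon$ does not change $\rho_\varepsilon$, so we may assume that $E\varepsilon=0$. Then $M(2x)\ge1$, and (14) gives
$$|1/M(z)|^2\le\kappa e^{\sigma^2|z|^2}.$$
By Hadamard's theorem applied to $1/M$, the error $\varepsilon$ is Gaussian, say with variance $s^2$. Now (14) reads $e^{-\sigma^2|z|^2}\le\kappa e^{-s^2|z|^2}$ for all $z$, so $s^2\le\sigma^2$. The converse follows from Remark 3.

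(3) The function $\tilde M(z)=Ee^{z\varepsilon'}$ is entire and bounded by $Ce^{C|z|^2}$. Since $\varepsilon'$ is not Gaussian, Hadamard's theorem gives a zero $z_0\ne0$. Then $\rho_{c\varepsilon'}(z_0/c)=0$. If $K\succeq_{1,\kappa}K'$ for some finite $\kappa$, (14) forces $\tilde M(z_0/c)=0$. As $\tilde M$ has only countably many zeros, this can hold for only countably many $c$. ∎
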